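# Block-sparse recovery from rank-defective measurements via rescaled block pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When jointly sparse data have full rank, MUSIC recovers their support without any coherence or isometry assumption. This paper studies how large a rank defect a polynomial-time algorithm can tolerate in the same generality. Consider $M$ possibly redundant blocks of rank $d$, of which $K$ are active and contribute rank $d$ each. For every fixed integer $q\ge1$, we recover the support from noiseless rational data in deterministic polynomial time under two conditions: any $K+\lceil 2M^{1/q}\rceil$ block subspaces are independent, and every nonempty set $F$ of active blocks has rank defect less than $d|F|^{1/q}$. No randomness is assumed. Further versions cover unequal or partly excited blocks and, under quantitative independence and rank conditions, small noise. If planted dense subhypergraphs are hard to detect, the exponent of $M$ cannot be lowered for this class of signals. The method also finds an $s$-dimensional subspace containing $K$ of $M$ rational points in $\mathbb R^m$, otherwise in general position, whenever $K>s^q$ and $K/M>(s/m)^q$.

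*Keywords:* Block-sparse; Multiple measurement vectors; Redundant blocks; Rank defect; Robust subspace recovery

## 1. Introduction

Many tasks in signal processing, from source localization to face recognition, ask which few parts of a known dictionary explain the observations. With $L$ observations, the model is

$$\mathbf Y=\mathbf A\mathbf X=\sum_{j=1}^M\mathbf A[j]\mathbf X[j]\in\mathbb R^{m\times L},\tag{1}$$

where the $\mathbf A[j]$ are the blocks of the dictionary. Only $K$ of the terms $\mathbf Y_j=\mathbf A[j]\mathbf X[j]$ are nonzero, and their index set $\Gamma$ is to be found. For $L>1$, this is the multiple measurement vectors (MMV) model.

Greedy algorithms for (1) are usually analyzed through coherence or the restricted isometry property (RIP). Tropp [1] gave coherence conditions for orthogonal matching pursuit. Block versions of the two tools were developed in [2,3].

A block is called redundant when its columns are dependent. Its coefficients are then not unique, and only its column space matters. Elhamifar and Vidal [4] treated this case by convex programming. Fu et al. [5] proposed greedy algorithms that work with the block subspaces, for both single and multiple vectors, and gave recovery conditions via block RIP. Conditions of this type require nearly orthogonal subspaces, which dictionaries made from data seldom have. It is therefore natural to ask how far multiple vectors can take the place of near-orthogonality.

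Consider first blocks with one column. Let $r=\operatorname{rank}\mathbf Y$, let $s=K-r$ be the rank defect, and suppose that any $K+n$ columns are independent. The solution is unique if $n>s$ [6]. When $s=0$, MUSIC finds it [7,8]. When $s>0$ and any $r$ active rows of $\mathbf X$ are independent, the methods of [9,10] complete the support from $s$ correct indices. Enumerating these indices takes about $M^s$ trials. Polynomial-time guarantees rely on RIP or coherence [9,11], sometimes together with random coefficients [12]. Recent work on a single vector treats arbitrary dictionaries with random supports [13], and gives evidence that conditioning is a real obstacle in the worst case [14].

The closest worst-case result is that of Hardt and Moitra [15] on robust subspace recovery. Applied to the columns of a full-spark dictionary after the data are projected out, it handles such nondegenerate signals when $s/K<(m-r)/M$. For $m=2K$ and $M=K^2$, this allows only $s\le1$. Bhaskara et al. [16] passed the threshold of [15] for randomly perturbed points.

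This paper makes three contributions.

First, we pass that threshold without randomness. An $s$-dimensional subspace containing $K$ of $M$ rational points in $\mathbb R^m$, otherwise in general position, is found in polynomial time if $K>s^q$ and $K/M>(s/m)^q$ for a fixed integer $q$ (Corollary 1). The bound of [15] is the case $q=1$.

Second, we obtain a pursuit that tolerates a polynomially large rank defect (Theorem 2). For blocks with one column, it suffices that any $K+\lceil2M^{1/q}\rceil$ columns are independent and that every nonempty set $F$ of active rows has defect less than $|F|^{1/q}$. In the example $m=2K$, $M=K^2$, it recovers every nondegenerate signal with $s\le\sqrt K/2$. The theorem allows redundant blocks of unequal ranks, with signals confined to unknown subspaces of the blocks. Theorem 3 gives a stable version under quantitative assumptions.

Third, assuming that planted dense subhypergraphs are hard to detect, we show that $M^{1/q}$ cannot be replaced by $M^{1/q-\eta}$ for this class of signals (Theorem 4). Thus, for $q\ge2$, uniqueness needs only about $K^{1/q}$ spare measurements, while efficient recovery on all full-spark dictionaries needs about $M^{1/q}$.

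Several ingredients come from earlier work. Isotropic rescaling is due to Barthe and Forster [17,18]; see [19] for subspaces. We compute it by a regularized form of Tyler's iteration [20]. Dvir et al. [21] used such rescaling to turn linear dependence into correlation. Guessing a few indices to narrow a search follows the log-density method for dense subgraphs [22,23]. Our main step is to make this method work for arbitrary real subspaces, by rescaling after each round of guesses.

Section 2 develops the rescaled block search (RBS). Section 3 builds the rescaled block pursuit (RBP) on it and gives its recovery conditions. Section 4 proves the lower bound, and Section 5 concludes.

The following notation is used. Vectors and matrices are in boldface. The column space of $\mathbf B$ is $\mathcal R(\mathbf B)$, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $S_j=\mathcal R(\mathbf A[j])\ne\{\mathbf 0\}$, $S_F=\sum_{j\in F}S_j$, $\mathbf Y_F=\sum_{j\in F}\mathbf Y_j$ and $p(F)=\sum_{j\in F}p_j$. The semidefinite order is $\preceq$. "Any $k$ subspaces" means any $k$ or fewer. A dictionary has full spark if any $m$ columns are independent.

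## 2. RBS: a search for dependent blocks

This section solves the following problem. Many members of a family of subspaces meet one unknown subspace of small dimension, and we want to find at most $n$ members that are dependent.

### 2.1. Preliminary of independent subspaces

Let $V_j=\mathcal R(\mathbf B_j)\subseteq\mathbb R^m$ for $j\in J=\{1,\dots,M'\}$, where $M'\le M$. Each $\mathbf B_j$ has independent columns, and $1\le\dim V_j\le D$.

**Definition 1.** A set $T\subseteq J$ is *independent* if the sum of the $V_j$, $j\in T$, is direct. It is *$\tau$-independent*, where $0<\tau\le1$, if

$$\Big\|\sum_{j\in T}\mathbf v_j\Big\|^2\ge\tau^2\sum_{j\in T}\|\mathbf v_j\|^2\quad\text{for all }\mathbf v_j\in V_j.\tag{2}$$

**Remark 1.** Suppose that the $\mathbf B_j$ are integer matrices with concatenation $\mathbf B$. The Gram matrix of an independent set has order at most $m$ and determinant at least one. Its least eigenvalue is therefore at least $\|\mathbf B\|_F^{-2(m-1)}$. Hence every independent set is $\tau$-independent with $\tau=\|\mathbf B\|_F^{-m}$.

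**Definition 2** (*Madow [24]*). Let $n$ be a positive integer. A vector $\mathbf p\in[0,1]^J$ is *admissible* if $p(J)\le n$. Put $c_0=0$ and $c_j=p_1+\dots+p_j$. The *samples* of $\mathbf p$ are the sets

$$T_x=\{j:[c_{j-1},c_j)\cap(x+\mathbb Z)\ne\varnothing\},\qquad 0\le x<1.$$

**Lemma 1.** *An admissible vector has at most $M+1$ samples, each of size at most $n$. If $x$ is uniform, then $\Pr(j\in T_x)=p_j$.*

**Proof.** The intervals are disjoint and lie in $[0,n)$, which contains $n$ points of $x+\mathbb Z$. The $j$th interval has length $p_j\le1$. All samples are obtained by taking for $x$ the fractional parts of $c_0,\dots,c_{M'}$. □

Next we describe the rescaling. For $\boldsymbol\Sigma\succ0$, put

$$\mathbf C_j(\boldsymbol\Sigma)=\mathbf B_j(\mathbf B_j^T\boldsymbol\Sigma^{-1}\mathbf B_j)^{-1}\mathbf B_j^T,\qquad \mathbf P_j=\boldsymbol\Sigma^{-1/2}\mathbf C_j(\boldsymbol\Sigma)\boldsymbol\Sigma^{-1/2}.\tag{3}$$

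The matrix $\mathbf P_j$ is the orthogonal projector onto $\boldsymbol\Sigma^{-1/2}V_j$, so $\mathbf C_j(\boldsymbol\Sigma)\preceq\boldsymbol\Sigma$. The map $\mathbf C_j$ is homogeneous of degree one. It is also monotone, because inversion reverses the semidefinite order.

Fix a rational $\beta>1$ with $\mu:=\beta^3\le n$. Let $\Psi(\boldsymbol\Sigma)=\beta^{-2}\sum_jp_j\mathbf C_j(\boldsymbol\Sigma)$, and iterate

$$\boldsymbol\Sigma_1=m\mathbf I,\qquad \boldsymbol\Sigma_{k+1}=\operatorname{round}(\Psi(\boldsymbol\Sigma_k))+(2k+1)m\mathbf I,\tag{4}$$

where the entries are rounded symmetrically to nearest integers. Stop as soon as $\Psi(\boldsymbol\Sigma_k)\preceq\beta\boldsymbol\Sigma_k$.

**Lemma 2.** *Suppose that $\mathbf p$ is admissible and all its samples are $\tau$-independent. Set*

$$\nu=\frac{\log\beta}{\log(n/\tau^2)},\qquad \kappa=2\Big(\frac{2m\beta}{\beta-1}\Big)^{1/\nu}.\tag{5}$$

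*Then $km\mathbf I\preceq\boldsymbol\Sigma_k\preceq km\kappa\mathbf I$ for every $k$. The iteration stops after a number of steps polynomial in $m$, $\log\kappa$ and $1/\log\beta$. At that point,*

$$\sum_jp_j\mathbf P_j\preceq\mu\mathbf I.\tag{6}$$

**Proof.** Rounding changes a matrix by at most $m$ in norm. Hence

$$\Psi(\boldsymbol\Sigma_k)+2km\mathbf I\preceq\boldsymbol\Sigma_{k+1}\preceq\Psi(\boldsymbol\Sigma_k)+2(k+1)m\mathbf I.$$

Induction and the monotonicity of $\Psi$ give

$$km\mathbf I\preceq\boldsymbol\Sigma_k\preceq\Psi(\boldsymbol\Sigma_k)+2km\mathbf I\preceq\boldsymbol\Sigma_{k+1}.\tag{7}$$

Put $\mathbf G=\boldsymbol\Sigma_k/(2km)$, and evaluate (3) at $\mathbf G$. We have $\mathbf I/2\preceq\mathbf G\preceq\Psi(\mathbf G)+\mathbf I$ and $0<\nu<1$. Taking the trace against $\mathbf G^{\nu-1}$ yields

$$\operatorname{tr}\mathbf G^\nu\le\beta^{-2}\sum_jp_j\operatorname{tr}(\mathbf G^\nu\mathbf P_j)+2m.\tag{8}$$

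For a unit vector $\mathbf z$, concavity gives $\mathbf z^T\mathbf G^\nu\mathbf z\le(\mathbf z^T\mathbf G\mathbf z)^\nu$. Sum this over an orthonormal eigenbasis of $\mathbf P_j\mathbf G\mathbf P_j$ in $\mathcal R(\mathbf P_j)$. Since $\mathbf P_j\mathbf G\mathbf P_j$ and $\mathbf C_j$ have the same nonzero eigenvalues, we get $\operatorname{tr}(\mathbf G^\nu\mathbf P_j)\le\operatorname{tr}\mathbf C_j^\nu$.

For a sample $T$, let $\mathbf Z$ be the horizontal concatenation of the $\mathbf C_j^{1/2}$, $j\in T$. By (2), $\mathbf Z^T\mathbf Z\succeq\tau^2\operatorname{diag}(\mathbf C_j)_{j\in T}$. Also, $\mathbf Z\mathbf Z^T=\sum_{j\in T}\mathbf C_j\preceq n\mathbf G$. Comparing eigenvalues gives

$$\sum_{j\in T}\operatorname{tr}\mathbf C_j^\nu\le(n/\tau^2)^\nu\operatorname{tr}\mathbf G^\nu=\beta\operatorname{tr}\mathbf G^\nu.$$

Average this over the samples, using Lemma 1, and substitute into (8). The result is $\operatorname{tr}\mathbf G^\nu\le\beta^{-1}\operatorname{tr}\mathbf G^\nu+2m$. Thus $\|\mathbf G\|\le\kappa/2$, which is the claimed upper bound.

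If the iteration does not stop at step $k$, then (7) shows that all eigenvalues of $\boldsymbol\Sigma_k^{-1}\boldsymbol\Sigma_{k+1}$ are at least one and that one of them exceeds $\beta$. The determinant therefore grows by a factor of at least $\beta$. Reaching step $k$ requires $(k-1)\log\beta\le m\log(k\kappa)$, which gives the polynomial bound. Finally, the stopping rule is equivalent to (6). □

By (6), no direction is strongly correlated with the whole weighted family. The next lemma shows that a few members of the hidden subfamily give a probe that is correlated with that subfamily. For a tuple $(i_1,\dots,i_t)$, define the *probe*

$$\mathbf R=(\mathbf P_{i_t}\cdots\mathbf P_{i_1})(\mathbf P_{i_t}\cdots\mathbf P_{i_1})^T.\tag{9}$$

**Lemma 3.** *Let $\mathbf P_j$, $j\in F$, be orthogonal projectors of rank at most $D$. Let $\boldsymbol\Pi$ be an orthogonal projector of rank $s$ such that $\operatorname{tr}((\mathbf P_j\boldsymbol\Pi\mathbf P_j)^2)\ge g>0$ for all $j\in F$. For every probability vector $\mathbf w$ on $F$ and every $t\ge1$, some tuple in $F^t$ has $\mathbf R\ne\mathbf 0$ and*

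$$\sum_{j\in F}w_j\frac{\operatorname{tr}(\mathbf P_j\mathbf R)}{\operatorname{tr}\mathbf R}\ge\frac gs\Big(\frac gD\Big)^{1/t}.\tag{10}$$

**Proof.** On symmetric matrices with the trace inner product, define $\mathcal E(\mathbf Z)=\sum_jw_j\mathbf P_j\mathbf Z\mathbf P_j$. This map is an average of orthogonal projections, so it is self-adjoint with nonnegative spectrum. It also preserves the semidefinite order.

Put $a_k=\langle\mathbf I,\mathcal E^k(\mathbf I)\rangle$. Order preservation, followed by Jensen's inequality for the unit vector $\boldsymbol\Pi/\sqrt s$, gives

$$a_k\ge\langle\boldsymbol\Pi,\mathcal E^k(\boldsymbol\Pi)\rangle\ge s\Big(\frac{\langle\boldsymbol\Pi,\mathcal E(\boldsymbol\Pi)\rangle}{s}\Big)^k\ge s(g/s)^k.$$

By the Cauchy–Schwarz inequality, the ratios $a_{k+1}/a_k$ are nondecreasing. Since $a_1\le D$,

$$(a_{t+1}/a_t)^t\ge a_{t+1}/a_1\ge(g/D)(g/s)^t.$$

Now draw $i_1,\dots,i_t$ independently from $\mathbf w$. The mean of $\mathbf R$ is $\mathcal E^t(\mathbf I)$. Hence $\operatorname{tr}\mathbf R$ has mean $a_t$, and $\sum_jw_j\operatorname{tr}(\mathbf P_j\mathbf R)$ has mean $a_{t+1}$. Some nonzero probe attains at least the ratio of these means. □

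### 2.2. The algorithm and its success condition

Fix positive integers $q$ and $t$, and put

$$\rho=\min\Big\{1,\frac{n^q}{\mu^{q-1}M}\Big\}.\tag{11}$$

**Algorithm 1 (RBS).** Level 1 contains the single vector with entries $p_j=\rho(\mu/n)^{q-1}$. For $\ell=1,\dots,q$, process each vector $\mathbf p$ of level $\ell$ as follows.

1. Test all samples of $\mathbf p$. If one is dependent, return it and stop.
2. If $\ell<q$, run (4) to obtain the projectors $\mathbf P_j$. For each tuple in $J^t$ with a nonzero probe $\mathbf R$, put into level $\ell+1$ the vector

$$p_j'=\frac n\mu\,p_j\,\frac{\operatorname{tr}(\mathbf P_j\mathbf R)}{\operatorname{tr}\mathbf R}.\tag{12}$$

**Theorem 1.** *Let the $\mathbf B_j$ be rational. Suppose that there are $F\subseteq J$ and an $s$-dimensional subspace $U$ with $\dim(V_j\cap U)\ge d\ge1$ for all $j\in F$. Put $\omega=(D/d)^{1/t}$. If*

$$\omega^{q-1}(s/d)^q<\rho|F|,\tag{13}$$

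*then RBS returns a dependent set of size at most $n$. Its bit complexity is $M^{t(q-1)}$ times a polynomial in the input length, $q$, $t$ and $1/(\beta-1)$.*

**Proof.** Clear denominators, so that Remark 1 applies. We first check that every vector of level $\ell$ satisfies

$$0\le p_j\le(\mu/n)^{q-\ell},\qquad p(J)\le n,\tag{14}$$

and so is admissible. At level 1, this follows from (11). If a vector satisfying (14) reaches step 2, all its samples are independent, and Lemma 2 applies. We have $0\le\operatorname{tr}(\mathbf P_j\mathbf R)\le\operatorname{tr}\mathbf R$. By (6), we also have $\sum_jp_j\operatorname{tr}(\mathbf P_j\mathbf R)\le\mu\operatorname{tr}\mathbf R$. These bounds give (14) for $\mathbf p'$.

Suppose that RBS returns nothing. In any execution of step 2, let $\boldsymbol\Pi$ project onto $\boldsymbol\Sigma^{-1/2}U$. For $j\in F$, the matrix $\mathbf P_j\boldsymbol\Pi\mathbf P_j$ has at least $d$ eigenvalues equal to one. If $p(F)>0$, Lemma 3 with $g=d$ and $w_j=p_j/p(F)$ gives a tuple for which

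$$p'(F)\ge\frac n\mu\cdot\frac d{\omega s}\,p(F).\tag{15}$$

Following these tuples, we reach a vector of level $q$ with

$$p(F)\ge\rho|F|\Big(\frac d{\omega s}\Big)^{q-1}>\frac sd.$$

By Lemma 1, one of its samples satisfies

$$d\,|T\cap F|>s.\tag{16}$$

The subspaces $V_j\cap U$, $j\in T\cap F$, have total dimension greater than $\dim U$. Hence $T$ is dependent, a contradiction.

At most $qM^{t(q-1)}$ vectors are processed. By Remark 1, $\log\kappa$ is polynomially bounded. Lemma 2 then bounds both the number and the bit length of the integer matrices in (4), independently of $\mathbf p$. The traces in (12) can be computed with the rational matrices $\mathbf C_j(\boldsymbol\Sigma)\boldsymbol\Sigma^{-1}$, which are simultaneously similar to the $\mathbf P_j$. Each weight is a product of at most $q$ rationals of polynomial length. This proves the complexity bound. □

The general position assumption in the next corollary is that of [15].

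**Corollary 1.** *Consider $M$ rational points in $\mathbb R^m$, exactly $K$ of which lie in a subspace $U$ of dimension $s$, where $1\le s<m$. Suppose that any $m$ points are independent whenever at most $s$ of them lie in $U$. For each fixed integer $q\ge1$, the subspace $U$ can be found in deterministic polynomial time if*

$$K>s^q\qquad\text{and}\qquad K/M>(s/m)^q.$$

**Proof.** Take $n=m$, $d=D=t=1$ and $\beta=1+1/(6qMm^q)$. Then $\mu\le2\le n$ and $\mu^{q-1}<1+1/(Mm^q)$. The integers $Ms^q<Km^q$ differ by at least one, so (13) holds. Reduce the output of RBS to a minimal dependent set. This set contains $s+1$ points of $U$, which are already dependent. It therefore consists of these points and spans $U$. □

The hardness theorem of [15] concerns a gap problem without the general position assumption, so it does not conflict with Corollary 1.

## 3. RBP: the extension of MUSIC to rank-defective data

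After the data are projected out, the active blocks meet a subspace whose dimension is at most the rank defect. RBS can then identify an active block.

### 3.1. Preliminary of rank defect

**Definition 3.** The *defect* of $F\subseteq\Gamma$ is

$$\operatorname{def}(F)=\sum_{j\in F}\operatorname{rank}\mathbf Y_j-\operatorname{rank}\mathbf Y_F.\tag{17}$$

Put $d=\min_{j\in\Gamma}\operatorname{rank}\mathbf Y_j$ and $D=\max_j\dim S_j$. The signal is *$\theta$-regular* if $\operatorname{def}(F)<d|F|^\theta$ for every nonempty $F\subseteq\Gamma$. It is *nondegenerate* if $\operatorname{rank}\mathbf Y_F=\min\{\operatorname{rank}\mathbf Y,\sum_{j\in F}\operatorname{rank}\mathbf Y_j\}$ for every $F\subseteq\Gamma$.

**Remark 2.** These notions depend only on the $S_j$ and $\mathbf Y_j$, so redundant columns do not affect them. For independent active blocks with one column, $\operatorname{def}(F)$ is $|F|$ minus the rank of the corresponding rows of $\mathbf X$. Nondegeneracy is then the row-nondegeneracy of [9].

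### 3.2. The exact recovery condition

The outer loop removes the identified blocks by projection, as in RAP-MUSIC [25]. It does not need to know $K$ or $d$.

**Algorithm 2 (RBP).** Start with $\Lambda=\varnothing$, and repeat the following steps.

1. If $\mathcal R(\mathbf Y)\subseteq S_\Lambda$, return $\Lambda$. Otherwise put $W=S_\Lambda+\mathcal R(\mathbf Y)$.
2. If $S_j\cap W\ne\{\mathbf 0\}$ for some $j\notin\Lambda$, put $T=\{j\}$. Otherwise obtain $T$ by running RBS on the orthogonal projections $V_j$ of $S_j$ onto $W^\perp$, for $j\notin\Lambda$.
3. Find $\mathbf u_j\in S_j$, $j\in T$, not all zero, with $\sum_j\mathbf u_j\in W$. Add to $\Lambda$ an index with $\mathbf u_j\ne\mathbf 0$.

**Theorem 2.** *Let $\mathbf A$ and $\mathbf Y$ be rational, and suppose that any $K+n$ of the subspaces $S_j$ are independent. Let $\rho$ be given by (11), and put $\omega=(D/d)^{1/t}$. If*

$$\omega^{q-1}\big(\operatorname{def}(F)/d\big)^q<\rho|F|\quad\text{for every nonempty }F\subseteq\Gamma,\tag{18}$$

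*then RBP returns $\Gamma$ after exactly $K$ selections. The complexity bound of Theorem 1 holds, and the $\mathbf Y_j$ are then obtained by solving a linear system.*

**Proof.** Assume inductively that $\Lambda\subseteq\Gamma$, and put $F=\Gamma\setminus\Lambda$. Since the active subspaces are independent, the algorithm stops exactly when $F=\varnothing$.

Suppose that $F\ne\varnothing$ and that RBS is called. Let $U$ be the projection of $\sum_{j\in F}\mathcal R(\mathbf Y_j)$ onto $W^\perp$. This sum contains $\mathcal R(\mathbf Y_F)$, which also lies in $W$ because $\mathbf Y_F=\mathbf Y-\mathbf Y_\Lambda$. Hence $\dim U\le\operatorname{def}(F)$. The projection is injective on each $S_j$ with $j\notin\Lambda$. Therefore $\dim(V_j\cap U)\ge d$ for $j\in F$. By (18) and Theorem 1, RBS returns a dependent set.

In either case of step 2, the relation in step 3 exists and $|T|\le n$. Its sum belongs to $W\subseteq S_\Gamma$. The subspaces indexed by $\Gamma\cup T$ are independent, so $\mathbf u_j=\mathbf 0$ for $j\notin\Gamma$. Thus the selected index lies in $F$.

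Each iteration uses projections computed from the original rational data, so their bit length is polynomial. □

**Corollary 2.** *Fix $q$ and $t$. Suppose that the data are rational and that any $K+\lceil2M^{1/q}\rceil$ block subspaces are independent. Then $\Gamma$ is recovered in polynomial time if*

$$\operatorname{def}(F)<d\,(d/D)^{1/t}|F|^{1/q}\quad\text{for every nonempty }F\subseteq\Gamma.$$

*In particular, when $d=D$, every $(1/q)$-regular signal is recovered with $t=1$.*

**Proof.** Take $\beta=5/4$ and $n=\lceil2M^{1/q}\rceil$. Then $\mu<2$ and $\rho=1$, and (18) follows from $\omega\ge1$. □

**Corollary 3.** *For a nondegenerate signal, it suffices to verify (18) for $F=\Gamma$. In particular, consider rational data and blocks with one column. For fixed $q$, every nondegenerate signal with defect $1\le s<K^{1/q}$ is recovered in polynomial time if any*

$$K+\big\lceil2s(M/K)^{1/q}\big\rceil$$

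*columns are independent.*

**Proof.** Put $s=\operatorname{def}(\Gamma)$. Condition (18) for $\Gamma$ implies $s<dK$. By nondegeneracy,

$$\operatorname{def}(F)\le\max\{0,\,s-d(K-|F|)\}\le s|F|/K.$$

Hence $\operatorname{def}(F)^q\le s^q|F|/K$, which gives (18) for $F$. For the second statement, take $\beta=5/4$ and $n=\lceil2s(M/K)^{1/q}\rceil$. □

### 3.3. The recovery condition under noise

Lemma 2 bounds the condition number of the rescaling, and this gives stability. Suppose that we observe $\widehat{\mathbf Y}=\mathbf Y+\mathbf E$. For $\sigma>0$, define $\operatorname{def}_\sigma(F)$ as in (17), with $\operatorname{rank}\mathbf Y_F$ replaced by the number of singular values of $\mathbf Y_F$ that are at least $\sigma$. Given $0<\alpha\le1$, put

$$\tau=\frac{\alpha}{3\sqrt n},\qquad \sigma'=\frac{\alpha\sigma}{2\sqrt M},\qquad \delta=\frac{\tau}{2\sqrt{n\kappa}},\tag{19}$$

with $\kappa$ as in (5). We make three changes to RBP.

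1. Let $\mathbf Q$ project onto $S_\Lambda^\perp$. Let $W$ be the sum of $S_\Lambda$ and the span of the left singular vectors of $\mathbf Q\widehat{\mathbf Y}$ with singular values at least $\sigma'$. Return $\Lambda$ if there are no such vectors.
2. Call $T$ *nearly dependent* if there are $\mathbf u_j\in S_j$, $j\in T$, with $\sum_j\|\mathbf u_j\|^2=1$ and $\operatorname{dist}(\sum_j\mathbf u_j,W)<\tau$. Use this test both for singletons and inside RBS.
3. Select an index with the largest $\|\mathbf u_j\|$.

**Theorem 3.** *Suppose that any $K+n$ block subspaces are $\alpha$-independent, and that*

$$(4\omega)^{q-1}\big(\operatorname{def}_\sigma(F)/d\big)^q<\rho|F|\quad\text{for every nonempty }F\subseteq\Gamma.\tag{20}$$

*If $\|\mathbf E\|\le\delta\sigma'$, the modified RBP returns $\Gamma$. For fixed $q$ and $t$, the number of real arithmetic operations and singular value decompositions is polynomial in the dimensions, $n$, $\log(1/\alpha)$ and $1/(\beta-1)$.*

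**Proof.** Assume that $\Lambda\subseteq\Gamma$, and put $F=\Gamma\setminus\Lambda$. If $F=\varnothing$, then $\|\mathbf Q\widehat{\mathbf Y}\|<\sigma'$ and the algorithm stops.

Let $F\ne\varnothing$. By $\alpha$-independence, $\|\mathbf Q\mathbf u\|\ge\alpha\|\mathbf u\|/\sqrt M$ for $\mathbf u\in S_F$. Since $\mathbf Q\mathbf Y=\mathbf Q\mathbf Y_F$, each singular value of $\mathbf Y_F$ that is at least $\sigma$ gives a singular value of $\mathbf Q\widehat{\mathbf Y}$ that is at least $\sigma'$. There is at least one, because (20) implies $\operatorname{def}_\sigma(F)<d|F|$. Thus the algorithm continues.

Put $W_1=S_\Lambda+\sum_{j\in F}\mathcal R(\mathbf Y_j)$. A unit vector of $W$ is the sum of a vector of $S_\Lambda$ and a vector $\mathbf Q\widehat{\mathbf Y}\mathbf c$ with $\|\mathbf c\|\le1/\sigma'$. Since $\mathbf Q\mathbf Y\mathbf c\in W_1$, it lies within $\delta$ of $W_1$. Let $W_0$ be the projection of $W$ onto $W_1$. Then $W_0$ and $W$ have equal dimensions, and their orthogonal projectors differ by at most $\delta$ in norm. The subspace $U=W_1\cap W_0^\perp$ has dimension $s\le\operatorname{def}_\sigma(F)$.

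Suppose that no tested set is nearly dependent. Projection onto $W^\perp$ then keeps at least a fraction $\tau$ of the length of each vector in $S_j$, $j\notin\Lambda$. All tested samples are $\tau$-independent for the $V_j$, so Lemma 2 applies.

For $j\in F$, let $V_j'$ be the projection of $\mathcal R(\mathbf Y_j)$ onto $W^\perp$. It has dimension at least $d$, and each $\mathbf v\in V_j'$ lies within $(\delta/\tau)\|\mathbf v\|$ of $U$. After multiplication by $\boldsymbol\Sigma^{-1/2}$, this relative distance is at most $\delta\sqrt\kappa/\tau\le1/2$. If $\boldsymbol\Pi$ projects onto $\boldsymbol\Sigma^{-1/2}U$, then $\mathbf P_j\boldsymbol\Pi\mathbf P_j$ has $d$ eigenvalues of size at least $3/4$.

Lemma 3 now applies with $g=d/2$, and gives (15) with $4\omega$ in place of $\omega$. By (20), some tested sample satisfies (16). Counting dimensions, we find $\mathbf u_j\in\mathcal R(\mathbf Y_j)$, $j\in T\cap F$, with $\sum_j\|\mathbf u_j\|^2=1$ and $\sum_j\mathbf u_j\in W_0$. This sum lies within $\delta\sqrt n<\tau$ of $W$, a contradiction.

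A nearly dependent set is therefore found. The sum in its relation lies within $\tau+\delta\sqrt n\le2\tau$ of $S_\Gamma$. By $\alpha$-independence, each component outside $\Gamma$ has norm at most $2\tau/\alpha<1/\sqrt n$. The largest component has norm at least $1/\sqrt n$, so its index lies in $F$. □

**Remark 3.** If $\beta\ge\max\{2,m^\eta\}$ for a fixed $\eta>0$, then (5) gives $\kappa\le2(3n/\alpha)^{4+2/\eta}$. The tolerated noise is then $\sigma$ times an inverse polynomial in $M$, $n$ and $1/\alpha$. The price is a larger $n$: taking $n\ge\beta^3M^{1/q}$ keeps $\rho=1$.

## 4. Optimality of the exponent

In this section, the blocks have one column. The lower bound uses the following random model. Fix an integer $k$ and real numbers with

$$1<b<a<k,\qquad 0<\gamma<1/2,\qquad \gamma(k-b)<k-a.$$

Under the null law, each $k$-subset of $N$ vertices is an edge independently with probability $N^{a-k}$. Under the planted law, each vertex first joins a hidden set $Z$ independently with probability $N^{\gamma-1}$. The edge probability is then raised to $N^{\gamma(b-k)}$ for the $k$-subsets of $Z$.

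**Hypothesis 1.** For all such parameters, no randomized polynomial-time test distinguishes the two laws with error tending to zero.

This is an unproved, randomly planted form of the dense-versus-random conjecture [22,23]. Dhawan et al. [26] proved the corresponding lower bound for low-degree polynomial tests. Our reduction represents edges by sparse generic vectors, as was done for graphs in [15]. It must also produce a full-spark dictionary and a regular signal.

**Theorem 4.** *Assume Hypothesis 1, and fix $0<\eta<\theta<1$ and $0<\zeta<1/2$. No randomized polynomial-time algorithm, even when given $K$, recovers $\Gamma$ with probability at least $2/3$ on every integer instance $(\mathbf A,\mathbf Y)$ with a full-spark dictionary, a $\theta$-regular signal, and*

$$m\ge K+M^{\theta-\eta}.$$

*The hard instances can be taken to have $K=\Theta(M^\zeta)$.*

**Proof.** Choose $1/\theta<b<a$, with $a$ so close to $1/\theta$ that $a(\theta-\eta)<1$ and $\gamma:=\zeta a/b<1/2$. Choose $\xi$ with $\max\{1/2,a(\theta-\eta)\}<\xi<1$, and an integer $k>(a+1)/(1-\xi)$. These parameters are allowed in Hypothesis 1. Put $n=\lceil N^\xi\rceil$, and let $M$ be the number of edges.

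*Step 1: properties of the hypergraph.* Under the planted law, let $\Gamma$ be the set of edges inside $Z$, and put $K=|\Gamma|$ and $s=|Z|$. By Chernoff bounds, with probability $1-o(1)$,

$$s=\Theta(N^\gamma),\qquad M=\Theta(N^a),\qquad K=\Theta(s^b)=\Theta(M^\zeta),$$

and every vertex of $Z$ lies in at least $cs^{b-1}$ edges of $\Gamma$, for a constant $c>0$.

We also need the following expansion property, in which $Z=\varnothing$ under the null law.

(E) For $1\le u\le n$, any $u$ edges not contained in $Z$ cover more than $u$ vertices outside $Z$.

Condition on $Z$, with $|Z|\le n$. If (E) fails, then $u$ such edges lie in the union of $Z$ and some set of $u$ vertices. The probability of this event is at most

$$\sum_{u=1}^n\big(N(2n)^kN^{a-k}\big)^u=o(1),$$

because $1+a-k(1-\xi)<0$. From now on, assume all these properties and let $N$ be large.

Call an edge set a *certificate* if it covers fewer than $n$ vertices and has more edges than covered vertices. Under the null law, (E) excludes certificates. Under the planted law, $\Gamma$ is one.

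*Step 2: the instance.* Let $\mathbf H$ be an $N\times M$ matrix whose $(v,e)$ entry is zero unless $v\in e$. For each $1\le r\le M-n$, form

$$\mathbf A=\begin{bmatrix}\mathbf G\mathbf H\\ \mathbf C\end{bmatrix},\qquad \mathbf Y=\begin{bmatrix}\mathbf 0\\ \mathbf I_r\end{bmatrix},\qquad m=n+r,\tag{21}$$

where $\mathbf G$ is $n\times N$ and $\mathbf C$ is $r\times M$. All free entries are independent and uniform in $\{1,\dots,2^{3M}\}$.

The minors of $\mathbf H$ and $\mathbf A$ have degree at most $2M$ in these entries. Apply the Schwartz–Zippel lemma to one minor for each column submatrix. With probability $1-o(1)$, all column submatrices have their generic ranks. For an edge set $T$, the generic rank of $\mathbf H_T$ is the size of a largest matching of edges in $T$ to incident vertices [27].

We show that, under the planted law, the choice $r=K-s$ gives a valid instance with support $\Gamma$. For this choice, $m=K+n-s\ge K+M^{\theta-\eta}$.

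*Step 3: ranks inside the planted set.* For $F\subseteq\Gamma$, put $u(F)=s-\operatorname{rank}\mathbf H_{\Gamma\setminus F}$. Let $\lambda=cs^{b-1}/k$, so that $\lambda>s^{1/\theta-1}\ge1$. Every $Z'\subseteq Z$ meets at least $\lambda|Z'|$ edges of $\Gamma$.

If $u=u(F)>0$, the deficiency form of Hall's theorem gives a set $Z'\subseteq Z$ that meets exactly $|Z'|-u$ edges of $\Gamma\setminus F$. In particular, $|Z'|\ge u$. Hence

$$|F|\ge(\lambda-1)|Z'|+u\ge\lambda u>u^{1/\theta}.\tag{22}$$

It follows that $u(F)=0$ for $|F|\le1$. Thus $\mathbf H_\Gamma$ has rank $s$ and nullity $r$.

*Step 4: full spark.* Let $|T|=m$. By (E) and Hall's theorem, $\min\{n,|T\setminus\Gamma|\}$ edges of $T\setminus\Gamma$ can be matched to vertices outside $Z$. Since $\mathbf H_\Gamma$ has nullity $r$, at least $|T\cap\Gamma|-r$ edges of $T\cap\Gamma$ can be matched inside $Z$. Together these give $\operatorname{rank}\mathbf H_T\ge n$.

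The matrix $\mathbf G$ could select $n$ independent rows of $\mathbf H_T$, and $\mathbf C_T$ could complete them to a basis. Therefore $\mathbf A_T$ is generically nonsingular, and $\mathbf A$ has full spark.

*Step 5: the signal.* Since $\mathbf A_\Gamma$ is injective, $\mathbf C_\Gamma$ maps $\ker\mathbf H_\Gamma$ bijectively onto $\mathbb R^r$. Hence $\mathbf Y=\mathbf A\mathbf X$ for a matrix $\mathbf X$ that vanishes outside $\Gamma$ and whose columns form a basis of this kernel. The rows of $\mathbf X$ indexed by $F$ have rank

$$r-\dim\ker\mathbf H_{\Gamma\setminus F}=|F|-u(F).$$

Every row in $\Gamma$ is therefore nonzero, and $\operatorname{def}(F)=u(F)$. By (22), the signal is $\theta$-regular.

*Step 6: the test.* Suppose that the recovery algorithm exists. Run it $N$ times on (21) for every $r$ and every possible value of $K$, stopping each run at its polynomial time bound. Declare the hypergraph planted if some output is a certificate. The error tends to zero under both laws, contrary to Hypothesis 1. □

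**Remark 4.** These instances satisfy $m-K>s$, so their $K$-sparse solution is unique [6] and the obstacle is computational. For $\theta=1/q$ with an integer $q\ge2$, the exponent in Theorem 4 matches Corollary 2. Replacing $(\mathbf A,\mathbf Y)$ by $(\mathbf A\otimes\mathbf I_d,\mathbf Y\otimes\mathbf I_d)$ gives the same conclusion for blocks of any fixed rank $d$.

## 5. Conclusion

This paper has shown that nearly full rank of the data can replace near-orthogonality of the dictionary. For fully excited blocks of equal rank, RBP recovers all $(1/q)$-regular signals in polynomial time when any $K+\lceil2M^{1/q}\rceil$ block subspaces are independent. Under Hypothesis 1, this exponent is optimal for every integer $q\ge2$.

The results are theoretical, and the degree of the running time grows with $q$. Two questions remain open. The upper and lower bounds match only when $1/\theta$ is an integer. In addition, the hard signals of Section 4 are regular but not nondegenerate, so nondegenerate signals may admit a larger defect.
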